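# The Collapse Threshold of the Nearest Triplet-Separated Function via a Sharp Solid Angle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) proposed that hard negative mining collapses a network when the nearest Triplet-Separated function is itself collapsed. Their distance is a maximum over the data, so a few samples may decide the outcome. We ask how much of the data is responsible. For two classes spread uniformly over the unit sphere of $\mathbb R^n$, we prove that the least fraction that must be ignored to escape collapse lies between $2^{-n-1}$ and $2^{-n}$. We also show that the batch size at which this collapse begins is exponential in $n$. The main tool is the sharp inequality $\sigma(K\cap K^*)\le 2^n\sigma(K)\sigma(K^*)$ for the solid angles of a convex cone and its dual. It implies that the orthant is the unique self-dual cone of least solid angle, which solves the spherical Blaschke–Lebesgue problem for width $\pi/2$ in every dimension.

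## Introduction

The Triplet Loss asks that every sample be embedded closer to its own class than to any other (Schroff, Kalenichenko, and Philbin 2015). At zero margin a constant embedding meets this demand, and training on the hardest triplets sometimes produces one.

Xu et al. (2022) offer a geometric explanation. They measure a Hausdorff-like distance from the network to the functions of zero loss, called Triplet-Separated, and attribute collapse to the nearest such function being collapsed. From a planar experiment and two published training setups, they expect this to happen when the batch size $N$ is much larger than the embedding dimension $n$.

In this paper, we ask a quantitative question about that mechanism. **If an embedding carries no information about the labels, what fraction of the data must be ignored before its nearest Triplet-Separated function stops being constant?**

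For two classes the answer is $2^{-n}$, within a factor of two. Behind it is an exact statement: a random direction ranks one of two Triplet-Separated classes entirely above the other with probability at least $2^{-n}$, and this cannot be improved.

## Literature Review

Schroff et al. report collapse with batches of thousands, whereas Hermans, Beyer, and Leibe (2017) mine the hardest triplets successfully in small batches. Xuan et al. (2020) study collapse through gradients, and Levi et al. (2021) through label noise. Arvanitakis, Chatziafratis, and Luo (2026) study a different failure, the loss of triplet accuracy when the dimension is too small. We know of no earlier threshold theorem for the nearest Triplet-Separated function. We use the definitions of Xu et al., but none of their theorems.

Our question leads to a problem in convex geometry. Self-dual cones in $\mathbb R^n$ correspond to bodies of constant width $\pi/2$ in $S^{n-1}$. The conjecture that the orthant gives the smallest such body is recorded by Bezdek (2012). The case $n=3$ follows from Leichtweiss (2005), and to our knowledge the cases $n\ge4$ were open. Three earlier tools give weaker bounds on the solid angle:

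- The estimate of Schramm (1988) for duals of spherical sets is superexponentially small at this width.
- The inequality of Slepian (1962) gives $2^{-m}$ for a self-dual cone with $m$ facets, but $m$ is unbounded.
- The functional Rogers–Shephard inequality of Colesanti (2006), applied to the Gaussian density on the cone, gives $2^{-3n/2}$.

We obtain $2^{-n}$ together with the equality case.

Differentiating a Gaussian probability in the correlation is the classical method of Slepian. We also integrate projections onto a cone and its dual over a one-parameter family. We recall a device of this kind from a 2026 OpenAI preprint on Mahler's conjecture, although we have not been able to verify that reference. No result from it is used.

## Background and Definitions

Let $\mathcal X$ be a set of data with labels $h:\mathcal X\to\{1,\dots,c\}$, where $c\ge2$ and every class is non-empty. For $f:\mathcal X\to\mathbb R^n$, write $X_f^i=f(h^{-1}(i))$. The margin is zero throughout.

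### Triplet-Separated Functions and Collapse

**Definition 1. Triplet-Separated** (Xu et al. 2022). Non-empty sets $X^1,\dots,X^c\subset\mathbb R^n$ are *Triplet-Separated* if
$$\|x-y\|\le\|x-z\|\qquad\text{for all }x,y\in X^i,\ z\in X^j,\ i\ne j.$$
Let $\mathcal F_{TS}$ be the set of functions $g$ whose sets $X_g^i$ have this property. With $d_H$ the Hausdorff distance, put
$$d_{\rm haus}(f,g)=\max_i d_H(X_f^i,X_g^i),\qquad d_{\rm haus}(f,\mathcal F_{TS})=\inf_{g\in\mathcal F_{TS}}d_{\rm haus}(f,g).$$

Note that $d_{\rm haus}(f,g)\le\sup_x\|f(x)-g(x)\|$, with equality when $g$ is constant.

**Definition 2. Collapse.** A bounded embedding $f$ *collapses* if a constant function attains $d_{\rm haus}(f,\mathcal F_{TS})$. For a batch, or any other subset of the data, both definitions are applied with that subset in place of $\mathcal X$.

### Convex Cones

The *dual cone* of $S\subset\mathbb R^n$ is
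$$S^*=\{v:\langle u,v\rangle\ge0\text{ for all }u\in S\}.$$
The *solid angle* $\sigma(K)$ of a cone $K$ is the fraction of the unit sphere that it contains. This is also its standard Gaussian measure. An *orthant* is a cone generated by an orthonormal basis.

**Definition 3. Acute.** A set $S$ is *acute* if $\langle u,v\rangle\ge0$ for all $u,v\in S$, that is, if $S\subset S^*$. A cone $K$ is *self-dual* if $K=K^*$.

**Theorem 1** (Moreau 1965). *Let $K$ be a closed convex cone, and let $P$ and $P_*$ be the nearest-point projections onto $K$ and $K^*$. These maps are 1-Lipschitz and positively homogeneous. For every $w$,*
$$w=P(w)-P_*(-w),\qquad \langle P(w),P_*(-w)\rangle=0,\qquad \nabla\tfrac12\|P(w)\|^2=P(w).\tag{1}$$

## Theory and Proofs

### Overview and Problem Setup

We model a normalized embedding that knows nothing about two equally likely labels. Let $\mathcal X=S^{n-1}\times\{1,2\}$ carry the uniform probability measure, and set $f(x,i)=x$ and $h(x,i)=i$. Define
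$$\varepsilon_n=\inf\{\Pr(E): f\text{ does not collapse on }\mathcal X\setminus E\},\tag{2}$$
where $E$ ranges over measurable sets whose removal leaves both classes non-empty.

We first attach an acute cone to every Triplet-Separated pair. We then find the least possible solid angle of its dual, and use it to estimate $\varepsilon_n$.

### From Triplets to Acute Cones

**Lemma 1.** *If $A$ and $B$ are Triplet-Separated, then $A-B$ is acute. Conversely, if $A$ is a non-empty acute set of vectors of equal length, then $A$ and $-A$ are Triplet-Separated.*

*Proof.* For $a,a'\in A$ and $b,b'\in B$,
$$2\langle a-b,a'-b'\rangle=\big(\|a-b'\|^2-\|a-a'\|^2\big)+\big(\|b-a'\|^2-\|b-b'\|^2\big)\ge0.$$
For the converse, let $r$ be the common length. Distances within $A$ or within $-A$ are at most $r\sqrt2$. Distances between the two sets are at least $r\sqrt2$. ∎

### The Solid Angle of a Dual Cone

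**Theorem 2.** *Every closed convex cone $K\subset\mathbb R^n$ satisfies*
$$\sigma(K\cap K^*)\le2^n\,\sigma(K)\,\sigma(K^*).\tag{3}$$

*Proof.* We may assume that $K$ and $K^*$ have non-empty interior, since otherwise the left side is zero. Let $G,G'$ be independent standard Gaussian vectors. For $0<\beta<\pi$, define
$$q(\beta)=\Pr\big(G\in K,\ -G\cos\beta+G'\sin\beta\in K^*\big).$$
Then $q(\pi/2)=\sigma(K)\sigma(K^*)$. Since $\partial K^*$ is a null set, $q(\beta)\to\sigma(K\cap K^*)$ as $\beta\to\pi$. It therefore suffices to show that $q(\beta)/\beta^n$ is non-increasing.

*Step 1: the derivative of $q$.* Put $\Omega=K\times K^*$ and
$$Q(u,v)=\|u\|^2+\|v\|^2+2\cos\beta\,\langle u,v\rangle.$$
Writing out the joint Gaussian density and rescaling $\Omega$ by $\sin\beta$ gives
$$q(\beta)=\Big(\frac{\sin\beta}{2\pi}\Big)^nZ,\qquad Z=\int_\Omega e^{-Q/2}\,du\,dv.$$
Let $\mathbb E$ denote expectation for the density $e^{-Q/2}/Z$ on $\Omega$. Then
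$$(\log q)'(\beta)=n\cot\beta+\sin\beta\;\mathbb E\langle u,v\rangle,\qquad \mathbb EQ=2n.\tag{4}$$
The second identity follows by differentiating $\int_\Omega e^{-\lambda Q/2}=\lambda^{-n}Z$ at $\lambda=1$.

*Step 2: a vector field with values in $\Omega$.* For $0\le t\le\beta$, let $w_t=u\sin(\beta-t)-v\sin t$. Define
$$Y(u,v)=\Big(\int_0^\beta\sin t\;P(w_t)\,dt,\ \int_0^\beta\sin(\beta-t)\,P_*(-w_t)\,dt\Big).$$
This field is Lipschitz on $\mathbb R^{2n}$ and takes its values in $\Omega$. Introduce the constants
$$\kappa=\int_0^\beta\sin t\,\sin(\beta-t)\,dt=\frac{\sin\beta-\beta\cos\beta}{2},\qquad \ell=\int_0^\beta\sin^2t\,dt=\frac{\beta-\sin\beta\cos\beta}{2}.$$
Substituting $P_*(-w_t)=P(w_t)-w_t$ gives
$$Y=\int_0^\beta Y_t\,dt+(0,\ \kappa v-\ell u),\qquad Y_t=\big(\sin t\;P(w_t),\ \sin(\beta-t)\,P(w_t)\big).\tag{5}$$

*Step 3: its divergence.* For each $t$, the map $(u,v)\mapsto w_t$ is linear and onto. The chain rule therefore applies almost everywhere, and
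$$\operatorname{div}Y_t=\big(\sin t\,\sin(\beta-t)-\sin(\beta-t)\sin t\big)\operatorname{tr}DP(w_t)=0.$$
Each $Y_t$ is Lipschitz, so this also holds in the sense of distributions and can be integrated in $t$. By (5),
$$\operatorname{div}Y=n\kappa\quad\text{almost everywhere}.\tag{6}$$

*Step 4: its pairing with $\nabla Q$.* We have $\frac12\nabla Q=(u+v\cos\beta,\ v+u\cos\beta)$. The addition formulas give
$$\sin t\,(u+v\cos\beta)+\sin(\beta-t)\,(v+u\cos\beta)=-\sin\beta\,\frac{dw_t}{dt}.$$
By the last identity in (1),
$$\langle Y_t,\tfrac12\nabla Q\rangle=-\frac{\sin\beta}{2}\,\frac{d}{dt}\|P(w_t)\|^2.$$
For $(u,v)\in\Omega$ we have $P(w_0)=u\sin\beta$ and $P(w_\beta)=P(-v\sin\beta)=0$. Hence, on $\Omega$,
$$\begin{aligned}\langle Y,\tfrac12\nabla Q\rangle&=\tfrac12\sin^3\beta\,\|u\|^2+\langle\kappa v-\ell u,\ v+u\cos\beta\rangle\\&=\kappa Q-\tfrac12\beta\sin^2\beta\,\langle u,v\rangle.\end{aligned}\tag{7}$$
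The last line uses $\frac12\sin^3\beta-\ell\cos\beta=\kappa$ and $\kappa\cos\beta+\ell=\frac12\beta\sin^2\beta$.

*Step 5: the boundary flux.* Let $\nu_\Omega$ be the inner unit normal of $\Omega$, which exists almost everywhere on $\partial\Omega$. It belongs to $\Omega^*$, while $Y$ belongs to $\Omega$. Thus
$$\Phi(\beta):=\frac1Z\int_{\partial\Omega}\langle Y,\nu_\Omega\rangle\,e^{-Q/2}\ \ge\ 0.$$
Apply the divergence theorem to $Ye^{-Q/2}$ on the intersection of $\Omega$ with a large ball. The spherical boundary term tends to zero, because $Q$ is positive definite and $Y$ grows at most linearly. By (4), (6) and (7),
$$-\Phi(\beta)=\mathbb E\big[\operatorname{div}Y-\langle Y,\tfrac12\nabla Q\rangle\big]=-n\kappa+\tfrac12\beta\sin^2\beta\;\mathbb E\langle u,v\rangle.$$
Solving for $\mathbb E\langle u,v\rangle$ and inserting it in (4) yields
$$(\log q)'(\beta)=\frac n\beta-\frac{2\Phi(\beta)}{\beta\sin\beta}\le\frac n\beta.\tag{8}$$
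So $q(\beta)/\beta^n$ is non-increasing. ∎

**Theorem 3.** *If $K\subset\mathbb R^n$ is an acute closed convex cone, then $\sigma(K^*)\ge2^{-n}$, with equality if and only if $K$ is an orthant. In particular, the orthants are exactly the self-dual cones of least solid angle.*

*Proof.* If $K$ has non-empty interior, use $K\cap K^*=K$ in (3) and divide by $\sigma(K)$. If $K$ has dimension $d<n$, the same argument in its span gives $\sigma(K^*)\ge2^{-d}>2^{-n}$, the case $d=0$ being trivial. Orthants clearly give equality.

We prove the converse by induction on $n$. It is immediate for $n=1$. Let $n\ge2$ and suppose $\sigma(K^*)=2^{-n}$. Then $K$ has non-empty interior and $q(\beta)/\beta^n$ is constant on $[\pi/2,\pi)$. By (8), $\Phi(\pi/2)=0$.

Consider the part $\partial K\times K^*$ of $\partial\Omega$. By Fubini's theorem, there is a point $u\in\partial K$ with a unique inner unit normal $\nu$ such that
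$$\int_0^{\pi/2}\sin t\,\langle P(u\cos t-v\sin t),\nu\rangle\,dt=0\quad\text{for almost every }v\in K^*.$$
The integrand is continuous and non-negative. Using homogeneity and $K\subset K^*$, we obtain
$$P(\lambda u-v)\perp\nu\qquad\text{for all }\lambda\ge0,\ v\in K.$$
The cone $K-\mathbb R_+u$ has dual $K^*\cap u^\perp=\mathbb R_+\nu$, so it is dense in the half-space $\{\langle\cdot,\nu\rangle\ge0\}$. Consequently $P(y)\perp\nu$ for every $y\perp\nu$. By (1), also $P_*(-y)\perp\nu$.

Now write any $x\in K$ as $y+\lambda\nu$, with $y\perp\nu$ and $\lambda\ge0$. Then
$$0\le\langle x,P_*(-y)\rangle=\langle y,P_*(-y)\rangle=-\|P_*(-y)\|^2,$$
so $y=P(y)\in K$. Thus $K$ is contained in $K'=F+\mathbb R_+\nu$, where $F=K\cap\nu^\perp$.

The cone $K'$ is acute, so $(K')^*\subset K^*$ has solid angle at least $2^{-n}=\sigma(K^*)$. Nested closed convex cones with the same positive solid angle coincide. Hence $(K')^*=K^*$ and $K=K'$. The dual of $F$ within $\nu^\perp$ then has solid angle $2^{-(n-1)}$. By induction $F$ is an orthant of $\nu^\perp$, and so $K$ is an orthant. ∎

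**Corollary 1.** *Let $A,B\subset\mathbb R^n$ be Triplet-Separated, and let $u$ be a uniformly random unit vector. Then*
$$\Pr\big(\langle u,a\rangle\ge\langle u,b\rangle\text{ for all }a\in A,\ b\in B\big)\ge2^{-n},\tag{9}$$
*with equality exactly when the closed convex cone generated by $A-B$ is an orthant. Moreover,*
$$\sigma(A^*)+\sigma(B^*)\ge2^{-n}.\tag{10}$$

*Proof.* The event in (9) is $u\in(A-B)^*$. By Lemma 1, the closed convex cone generated by $A-B$ is acute, so Theorem 3 applies. On this event, either $\inf_{a}\langle u,a\rangle\ge0$ or $\sup_{b}\langle u,b\rangle\le0$. Hence $(A-B)^*\subset A^*\cup(-B^*)$, which gives (10). ∎

### Recovering the Collapse Threshold

**Lemma 2.** *Let $f$ embed two classes in $S^{n-1}$, and let $\eta_1,\eta_2\ge0$ satisfy $\eta_1+\eta_2<2^{-n}$. Suppose that each $X_f^i$ meets every closed convex cone of solid angle greater than $\eta_i$. Then the zero function is the unique nearest Triplet-Separated function.*

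*Proof.* The zero function is at distance $1$. Let $g\in\mathcal F_{TS}$ satisfy $d_{\rm haus}(f,g)\le1$, and let $A$ and $B$ be the closures of $X_g^1$ and $X_g^2$. These sets are compact and Triplet-Separated.

For each $x\in X_f^1$ there is an $a\in A$ with $\|x-a\|\le1$, that is, with $\|a\|^2\le2\langle x,a\rangle$. Therefore, if $X_f^1$ meets $-A^*$, then $0\in A$. The same holds for $X_f^2$ and $B$.

By (10), either $\sigma(A^*)>\eta_1$ or $\sigma(B^*)>\eta_2$. By symmetry assume the first, so that $0\in A$. Then $-B\subset A-B$, and (9) gives $\sigma(B^*)\ge2^{-n}>\eta_2$. Thus $0\in B$ as well.

Take $0\in A$ as the anchor and $0\in B$ as the negative. Definition 1 forces $A=\{0\}$. Exchanging the classes gives $B=\{0\}$. ∎

We can now answer the question from the Introduction.

**Theorem 4.** *For every $n\ge1$,*
$$2^{-n-1}\le\varepsilon_n\le2^{-n}.$$
*If less than a $2^{-n-1}$ fraction of the data is removed, the zero function remains the unique nearest Triplet-Separated function.*

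*Proof.* Suppose $\Pr(E)<2^{-n-1}$, and let $\eta_i$ be the fraction removed from class $i$. Then $\eta_1+\eta_2<2^{-n}$. What remains of class $i$ meets every cone of solid angle greater than $\eta_i$, so Lemma 2 applies.

For the upper bound, fix $0<\delta<1$. Keep a point $x$ of class 1 if some coordinate has $x_j\ge\delta$, and send it to $\delta e_j$. Keep a point of class 2 if some coordinate has $x_j\le-\delta$, and send it to $-\delta e_j$.

This function is Triplet-Separated by Lemma 1, and it moves each point by at most $\sqrt{1-\delta^2}$. Every constant function is at distance at least $1$, because both $e_1$ and $-e_1$ are kept. So there is no collapse. As $\delta\to0$, the fraction removed tends to $2^{-n}$. ∎

The same geometry controls finite batches.

**Theorem 5.** *Let $f$ be a non-constant embedding of a batch of $N$ samples in $\mathbb R^n$.*

1. *If there are two classes and $N<2^n$, then $f$ does not collapse.*
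2. *If there are $c$ classes of size at most $m$, and $m+c\le e^{n/23}$, then $f$ does not collapse.*
3. *For each $\eta\in(0,1)$ there is a $\delta>0$, independent of $n$, with the following property. If $f$ embeds two classes in $S^{n-1}$ and $N\le(2-\eta)^n$, then $d_{\rm haus}(f,\mathcal F_{TS})\le\sqrt{1-\delta^2}$.*
4. *There is an absolute constant $C$ with the following property. If each of $c$ classes is embedded as at least $Cn^48^n$ independent uniform points of $S^{n-1}$, then with probability at least $1-ce^{-2^n}$ the zero function is the unique nearest Triplet-Separated function.*

Appendix A contains the proof of Theorem 5.

## Illustrative Examples

**Eighteen points in the plane.** Let each class be a regular 9-gon inscribed in the unit circle. Each meets every closed convex cone of solid angle greater than $1/9$, and $2/9<1/4$. By Lemma 2, the nearest Triplet-Separated function is exactly zero, however the two polygons are rotated. This is a provable counterpart of the 20-point experiment of Xu et al.

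**Opposite faces of an octahedron.** Take $A=\{e_1,e_2,e_3\}$ and $B=-A$. The probability in (9) is exactly $1/8$. Two antipodal caps of angular radius $\pi/4$ are also Triplet-Separated, but they give the larger value $(1-1/\sqrt2)/2\approx0.146$. In dimension $n$ the caps give $2^{-n/2+o(n)}$, so round classes are far from extremal.

**The line.** For $n=1$, remove the point $-1$ from class 2. The sets $A=\{-\frac12,\frac12\}$ and $B=\{\frac32\}$ are Triplet-Separated and lie at distance $\frac12$ from the remaining data. Thus $\varepsilon_1=\frac14$, and the lower bound in Theorem 4 is attained.

## Discussion

### Consequences for Network Collapse

Theorem 4 confirms that the mechanism of Xu et al. occurs: an uninformative embedding has a constant nearest function. It also shows that an exponentially small part of the data is responsible.

A batch must be exponentially large to reproduce this effect, so $N\gg n$ is not sufficient. For example, when $n=128$ we have $e^{n/23}>260$. By Theorem 5, no non-constant embedding of 1800 samples in 45 classes of 40 collapses in the sense of Definition 2.

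Part 3 of Theorem 5 also limits approximate collapse. If such a batch has circumradius $1$, the image of any nearest function has circumradius at least $1-\sqrt{1-\delta^2}$, uniformly in $n$.

### Limitations and Future Work

Theorems 2 and 3 and inequality (9) are sharp. For $n\ge2$, Theorem 4 leaves a factor of two open.

For random two-class batches, Theorem 5 places the base of the exponential threshold between $2$ and $8$, and we do not determine it. The gap comes from letting the competing function adapt freely to the batch. To see this, fix in advance $2^b$ functions that are Triplet-Separated on all of $S^{n-1}\times\{1,2\}$. By (10) and a union bound, the probability that one of them is at distance less than $1$ on a random batch is at most $2^b\exp(-N2^{-n-1})$. When $b=e^{o(n)}$, a batch of size $2^{n+o(n)}$ therefore rules them all out.

Finally, our results concern nearest functions at zero margin. They do not describe the path taken by gradient descent, which may collapse for other reasons.

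## Conclusion

We determined, within a factor of two, how much of the data forces the nearest Triplet-Separated function to be constant. The answer $2^{-n}$ arises because the differences between two Triplet-Separated classes form an acute set, and the dual of an acute set is never smaller than an orthant. The same inequality identifies the smallest spherical body of constant width $\pi/2$ in every dimension.

## Appendix A. Proof of Theorem 5

*Proof.* We identify each sample with its embedding.

**Parts 1 and 2.** Fix any constant function and translate its value to the origin. Its distance from $f$ is $R=\max\|x\|>0$, the maximum being over the batch.

It suffices to find Triplet-Separated sets $A^i$ such that every non-zero $x$ of class $i$ has some $a_x\in A^i$ with $\langle x,a_x\rangle>0$. For a sample at the origin, choose $a_x\in A^i$ arbitrarily. The function $x\mapsto\delta a_x$ is then Triplet-Separated. For small $\delta>0$ it satisfies $\|x-\delta a_x\|<R$ on the whole batch, so it is closer than the constant.

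For part 1, choose a uniformly random orthonormal basis. Let $A^1$ be that basis and let $A^2=-A^1$. These sets are Triplet-Separated by Lemma 1. A given non-zero sample lacks a suitable $a_x$ with probability $2^{-n}$. Since $N<2^n$, some basis serves every sample.

For part 2, let $r=0.295$. A cap $\{u\in S^{n-1}:\langle u,e\rangle\ge r\}$, with $e$ a unit vector, has measure at most $e^{-nr^2/2}\le e^{-n/23}$ (Ball 1997, Lemma 2.2). Choose unit vectors $u_1,\dots,u_c$ in turn so that
$$\langle u_i,u_j\rangle<r\ \text{ for }j<i,\qquad\langle u_i,x\rangle>-r\|x\|\ \text{ for all non-zero }x\text{ of class }i.$$
This is possible because each choice excludes at most $m+c-1$ caps.

Let $A^i$ be the ball of radius $r$ about $u_i$. Since $\|u_i-u_j\|^2>2-2r>16r^2$, these balls are Triplet-Separated. The point $a_x=u_i+rx/\|x\|$ has the required property.

**Part 3.** Use coordinates in a uniformly random orthonormal basis, and write $[x]_+$ for the coordinatewise positive part. For a fixed unit vector $x$ and a standard Gaussian vector $G$, Markov's inequality gives
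$$\begin{aligned}\Pr\big(\|[x]_+\|<\delta\big)&\le\mathbb E\exp\Big(\frac\delta2\|G\|^2-\frac1{2\delta}\|[G]_+\|^2\Big)\\&=\Big(\frac1{2\sqrt{1-\delta}}+\frac1{2\sqrt{1-\delta+1/\delta}}\Big)^n.\end{aligned}$$
The base tends to $1/2$ as $\delta\to0$. Fix $\delta$ so that it is less than $1/(2-\eta)$. Then some basis has $\|[x]_+\|\ge\delta$ throughout class 1 and $\|[-x]_+\|\ge\delta$ throughout class 2.

Send each point of class 1 to $\delta[x]_+/\|[x]_+\|$, and each point of class 2 to $-\delta[-x]_+/\|[-x]_+\|$. This function is Triplet-Separated by Lemma 1. Every squared displacement is at most $1-2\delta^2+\delta^2=1-\delta^2$.

**Part 4.** Consider one class, with $m\ge Cn^48^n$ points. We show that, with probability at least $1-e^{-2^n}$, it meets every closed convex cone of solid angle greater than $2^{-n-2}$. The claim then follows from Lemma 2, applied to each pair of classes.

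Give the points independent random radii so that they become uniform in the unit ball $\mathbb B$. This does not change which cones contain them. We use the following case of the theorem of Naszódi (2019). There is an absolute constant $C_1$ such that every convex body $M\subset\mathbb R^n$ with centroid $z$ admits a polytope $T$ with at most $C_1n^22^n$ vertices and
$$z+\tfrac12(M-z)\subset T\subset M.$$

Apply this to $M=K\cap\mathbb B$, where $\sigma(K)>2^{-n-2}$. Let $\omega_n$ be the volume of $\mathbb B$. Since $\omega_n\ge2\omega_{n-1}/n$, the width of $M$ in every direction is at least
$$\operatorname{vol}(M)/\omega_{n-1}\ge2^{-n-1}/n.$$
The distance from the centroid to a supporting hyperplane is at least $1/(n+1)$ times the corresponding width. As $n(n+1)\le4^n$, the polytope $T$ contains the ball of radius $\rho=8^{-n}/4$ about $z$.

Fix in advance a $\rho/(4n)$-net of $\mathbb B$ with $e^{O(n^2)}$ points. Contract $T$ about $z$ by the factor $1-1/(4n)$, and move each vertex to a nearest point of the net. Call the convex hull of these points $T'$. Comparing support functions about $z$ gives
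$$z+\Big(1-\frac1{2n}\Big)(T-z)\subset T'\subset T.$$
Hence $T'\subset K$, and $T'$ fills at least a fraction $\frac12\cdot2^{-n}\cdot2^{-n-2}=2^{-2n-3}$ of $\mathbb B$.

There are at most $\exp(C_2n^42^n)$ possible polytopes $T'$, with $C_2$ an absolute constant. The probability that the sample misses one of them is at most
$$\exp\big(C_2n^42^n-m\,2^{-2n-3}\big).$$
This is at most $e^{-2^n}$ when $C=8(C_2+1)$. ∎
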